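\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Net}{\mathcal{G}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vD}{\mathbf{D}}
\newcommand{\vS}{\mathbf{S}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\tpi}{\tilde{\boldsymbol{\pi}}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of consistency for significance-based\\
community detection in weighted networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Testing-based community detection looks for node sets that are reproduced by a
round of hypothesis tests against a null model. For weighted networks,
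Palowitch, Bhamidi and Nobel proposed such a method and proved it consistent
under a weighted stochastic block model. Much of their proof is spent
approximating an estimated null variance. We give a proof, about a page long,
that does without this approximation. Once all degrees and strengths have the
right order, the estimated variance obeys a deterministic upper bound, and
Chebyshev's inequality then decides every test. The proof adds no hypotheses,
and it covers the exact null p-values as well as their Normal approximation. We
also give a short proof, with a rate, of the accompanying central limit theorem.
\end{abstract}

\section{Introduction}

Many networks contain groups of nodes that interact more among themselves than
their overall activity would predict. One way to make this precise is to compare
the data with a random graph that has similar degrees and no groups, such as the
model of \citet{CL}. The comparison may be summarized in a score, as with
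modularity \citep{NG}, or carried out by significance tests \citep{LRRF,ESSC}.

\citet{PBN}, hereafter PBN, developed the testing approach for weighted
networks. Their algorithm, stable community search (SCS), tests each node for
association with a candidate set, replaces the set by the significant nodes, and
repeats. The method has been adapted to networks with heavy self-loops
\citep{He}, and related searches are used for correlation data \citep{BZN,BSP}.

The main theorem of PBN (their Theorem~4) concerns a weighted stochastic block
model whose mean degree has order $\lambda_n\gg\log n$. It says that one update
returns a target set exactly, provided a population version of the test
separates the target from its complement. Consistency of SCS (their Theorem~5)
is a consequence. The only proof we know of is the original one. It compares
each $z$-statistic with a population counterpart, and so requires a perturbation
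analysis of the estimated null standard deviation.

The theorem needs much less. Each test statistic lies at a distance of order
$\lambda_n$ from its fitted null mean, on the correct side. Any bound of order
$o(\lambda_n^2)$ on the fitted null variance therefore settles the test, whether
or not that variance is close to anything. A bound of order $\lambda_n$ is
immediate, because the variance parameter is estimated by a weighted average of
bounded terms.

In this paper we (i) turn this observation into a complete proof of the main
theorem and of consistency, (ii) obtain both results for every p-value computed
from a law with the fitted null mean and variance, and (iii) give a separate
short proof of the remaining theorem of PBN, a central limit theorem (their
Theorem~2). No lemma of PBN is used. The outside tools are the inequalities of
Bernstein and Chebyshev and, for (iii) only, the Berry--Esseen inequality.

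\subsection{Paper organization}

Sections~\ref{sec:null} and~\ref{sec:update} recall the null model and the
update. Section~\ref{sec:theory} states the theorems and compares our argument
with earlier work, and Section~\ref{sec:disc} discusses its scope. The
consistency results are proved in Appendix~\ref{app:main} and the central limit
theorem in Appendix~\ref{app:clt}. References to PBN follow the arXiv version.

\subsection{Notation and terminology}

A weighted network $\Net=(N,A,W)$ has nodes $N=\{1,\dots,n\}$, a symmetric
adjacency matrix $A$, and symmetric weights $W_{uv}\ge0$ that vanish when
$A_{uv}=0$. Loops are allowed and counted once. Node $u$ has \emph{degree}
$D(u):=\sum_vA_{uv}$ and \emph{strength} $S(u):=\sum_vW_{uv}$; these form the
vectors $\vD$ and $\vS$. For a vector $\vx$ we put $x_T:=\sum_vx(v)$.

We write $a\asymp b$ when $a/b$ lies between two positive constants for all
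large $n$. The constants in $\asymp$ and $O(\cdot)$ depend only on the constants
in the hypotheses. In particular, every estimate is uniform over nodes.

\section{The continuous configuration model}\label{sec:null}

For vectors $\vx,\vd,\vs$ with positive entries, let
\[
r_{uv}(\vx):=\frac{x(u)x(v)}{x_T},\qquad
\tilde r_{uv}(\vx):=\min\{1,r_{uv}(\vx)\},\qquad
f_{uv}(\vd,\vs):=\frac{r_{uv}(\vs)}{\tilde r_{uv}(\vd)}.
\]
The null model of PBN has a parameter $\theta=(\vd,\vs,\kappa)$ and a
distribution $F$ on $[0,\infty)$ with mean $1$ and variance $\kappa$. For
$u\le v$ one draws $A_{uv}\sim\mathrm{Bernoulli}(\tilde r_{uv}(\vd))$ and
$\xi_{uv}\sim F$, all independently, and sets
$W_{uv}=f_{uv}(\vd,\vs)A_{uv}\xi_{uv}$.

The model is fitted to an observed network by $\hat\theta:=(\vD,\vS,\hat\kappa)$,
where
\begin{equation}\label{eq:kappa}
\hat\kappa:=\frac{\sum_{u,v:A_{uv}=1}(W_{uv}-\hat f_{uv})^2}
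{\sum_{u,v:A_{uv}=1}\hat f_{uv}^{\,2}},
\qquad \hat f_{uv}:=f_{uv}(\vD,\vS).
\end{equation}

\section{Test statistic and update algorithm}\label{sec:update}

The association of a node $u$ with a set $B\subseteq N$ is measured by
$S(u,B):=\sum_{v\in B}W_{uv}$. Under the null the summands are independent, with
$\E W_{uv}=r_{uv}(\vs)$ and $\E W_{uv}^2=(1+\kappa)r_{uv}(\vs)f_{uv}(\vd,\vs)$.
The null mean and variance of $S(u,B)$ are thus
\begin{align}
\mu(u,B|\vs)&=\sum_{v\in B}r_{uv}(\vs)
 =s(u)\,\frac{\sum_{v\in B}s(v)}{s_T}\;\le\; s(u),\label{eq:mu}\\
\sigma(u,B|\theta)^2&=\sum_{v\in B}r_{uv}(\vs)f_{uv}(\vd,\vs)
 \bigl(1-\tilde r_{uv}(\vd)+\kappa\bigr).\label{eq:sigma}
\end{align}

Given the observed network, let $Q_{u,B}$ be \emph{any} probability law on
$\mathbb R$ with mean $\mu(u,B|\vS)$ and variance $\sigma(u,B|\hat\theta)^2$,
and define
\begin{equation}\label{eq:p}
p(u,B):=Q_{u,B}\bigl((S(u,B),\infty)\bigr).
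\end{equation}
The Normal law gives
\begin{equation}\label{eq:pnormal}
p(u,B)=1-\Phi\left(\frac{S(u,B)-\mu(u,B|\vS)}{\sigma(u,B|\hat\theta)}\right),
\end{equation}
which is the p-value in the consistency theorems of PBN. The law of the
statistic under the fitted null, for any admissible $F$, gives the exact p-value
that \eqref{eq:pnormal} approximates. If some node has strength zero, the
p-values may be defined arbitrarily; below, this has probability tending to zero.

The update at level $\alpha\in(0,1)$ applies the procedure of \citet{BH}.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{The update $U_\alpha(B,\Net)$}
\begin{enumerate}
\item Sort the values $p(u,B)$, $u\in N$, as $p_{(1)}\le\dots\le p_{(n)}$.
\item Find the largest index $j^*$ with $p_{(j^*)}\le\alpha j^*/n$.
\item Return $\{u:p(u,B)\le p_{(j^*)}\}$, or $\emptyset$ if there is no such index.
\end{enumerate}}}
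\medskip

\noindent SCS iterates $U_\alpha$ until a set recurs. A set $C$ is \emph{stable}
if $U_\alpha(C,\Net)=C$.

\section{Theoretical results}\label{sec:theory}

We consider first the behavior of the update when communities are present, and
then the distribution of $S(u,B)$ under the null. The two parts are logically
independent.

\subsection{Consistency of SCS}

\subsubsection{The weighted stochastic block model}

Fix $K>1$, symmetric $K\times K$ matrices $\mP$ and $\mM$, and a distribution
$F$ on $(0,\infty)$ with mean $1$. For each $n$, let labels
$c(u)\in\{1,\dots,K\}$ divide $N$ into communities $C_{1,n},\dots,C_{K,n}$. Let
$\phi=\phi_n$ and $\psi=\psi_n$ be positive vectors with $\phi_T=\psi_T=n$, and
let $\rho_n>0$. In the weighted stochastic block model (WSBM), the variables
$A_{uv}$ and $\xi_{uv}\sim F$, $u\le v$, are all independent, and
\begin{equation}\label{eq:wsbm}
\prob(A_{uv}=1)=\rho_n\phi(u)\phi(v)\mP_{c(u)c(v)}\le1,\qquad
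W_{uv}=\frac{\psi(u)\psi(v)}{\phi(u)\phi(v)}\,\mM_{c(u)c(v)}A_{uv}\xi_{uv}.
\end{equation}
Hence $\E W_{uv}=\rho_n\psi(u)\psi(v)\mH_{c(u)c(v)}$, where
$\mH_{ij}:=\mP_{ij}\mM_{ij}$. We set $\lambda_n:=n\rho_n$.

\medskip
\noindent\textbf{Remark.} The model display in Section~4.2.1 of PBN has an extra
factor $1/n$ in the edge probability, and lists $\phi$ and $\psi$ in the
opposite order in the weight. We use \eqref{eq:wsbm} because it is the model
they analyze: it makes $\lambda_n$ the order of the mean degree, as they
stipulate, and it yields the expected degrees and strengths stated in their
Appendix~C.

\subsubsection{Consistency theorem}

Let $\bar\vs:=\E\vS$, and define the population deviation
\[
\tilde a_n(u,B):=\lambda_n^{-1}\bigl(\E S(u,B)-\mu(u,B|\bar\vs)\bigr).
\]
We work under Assumptions~5 and~6 of PBN, restated here.

\begin{assumption}\label{as:bounded}
The entries of $\phi_n,\psi_n,\mP,\mM$ and the proportions $|C_{i,n}|/n$ lie in
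a fixed interval $[m_-,m_+]\subset(0,\infty)$.
\end{assumption}

\begin{assumption}\label{as:weights}
The distribution $F$ does not vary with $n$ and has bounded support.
\end{assumption}

\begin{theorem}[Main theorem; PBN, Theorem 4]\label{thm:main}
Let $\Net_n$ follow a WSBM satisfying
Assumptions~\ref{as:bounded}--\ref{as:weights}, with
$\lambda_n/\log n\to\infty$. Let $B_n,C_n\subseteq N$ be deterministic. Suppose
there are constants $q\in(0,1]$ and $\Delta>0$ such that, for all large $n$,
we have $|C_n|\ge qn$ and
\begin{equation}\label{eq:gap}
\tilde a_n(u,B_n)\ge\Delta\ \text{ for }u\in C_n,\qquad
\tilde a_n(u,B_n)\le-\Delta\ \text{ for }u\notin C_n.
\end{equation}
Then for every $\alpha\in(0,1)$ and any p-values of the form \eqref{eq:p}, in
particular \eqref{eq:pnormal},
\[
\prob\bigl(U_\alpha(B_n,\Net_n)=C_n\bigr)\to1.
\]
\end{theorem}

The proof is in Appendix~\ref{app:mainproof}. PBN assume in addition that
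$|B_n|\ge qn$, which we do not use. To apply the theorem to the planted
communities, put $\tilde\pi_j:=n^{-1}\sum_{v\in C_{j,n}}\psi(v)$ and add their
Assumption~7.

\begin{assumption}\label{as:pi}
The vector $\tpi=(\tilde\pi_1,\dots,\tilde\pi_K)^t$ is the same for all $n$.
\end{assumption}

\begin{theorem}[PBN, Theorem 5]\label{thm:cons}
Let $\Net_n$ follow a WSBM satisfying
Assumptions~\ref{as:bounded}--\ref{as:pi}, with $\lambda_n/\log n\to\infty$.
Suppose that
\[
\mathcal M:=\mH-\frac{\mH\tpi\tpi^t\mH}{\tpi^t\mH\tpi}
\]
satisfies $\mathcal M_{ii}>0$ for all $i$ and $\mathcal M_{ij}<0$ for all
$i\ne j$. Then SCS with p-values \eqref{eq:p} is consistent: for every
$\alpha\in(0,1)$, the sets $C_{1,n},\dots,C_{K,n}$ are all stable with
probability tending to one.
\end{theorem}

The proof is in Appendix~\ref{app:consproof}.

\subsubsection{Connection to the original proof and related work}

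We keep three ingredients of PBN's argument. These are the concentration of the
sums $D(u)$, $S(u)$ and $S(u,B_n)$, the plan of separating the p-values inside
$C_n$ from those outside, and the computation that leads from
Theorem~\ref{thm:main} to Theorem~\ref{thm:cons}.

What we remove is the analysis between concentration and separation. There, PBN
introduce an auxiliary random parameter $\kappa_*$ and show that $\hat\kappa$ is
close to it. This takes a perturbation lemma, a Bernstein bound for the squared
residuals conditional on $A$, and a further bound on the number of edges to
remove the conditioning. They then expand the standard deviation in a Taylor
series, compare $\mu/\sigma$ with its value at the population parameters, and
apply Normal tail estimates. In our proof the deterministic bounds
\eqref{eq:kappabound}--\eqref{eq:varbound} and Chebyshev's inequality replace
all of this. We never form a $z$-statistic, so we need no lower bound on a
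variance either.

The sign condition on $\mathcal M$ is the weighted form of the condition under
which \citet[Theorem~3.1]{ZLZ}, building on \citet{BC}, proved modularity
consistent. Controlling a node-by-node update through tail bounds on row sums is
standard for block models. A related idea appears in \citet{GMZZ}, whose voting
step is designed so that nuisance parameters need not be estimated. Here the
algorithm does estimate a nuisance parameter, but the accuracy of the estimate
plays no role.

\subsection{Asymptotic Normality of $S(u,B)$}

Now let $\Net_n$ follow the null model of Section~\ref{sec:null}, with
parameter $\theta=(\vd,\vs,\kappa)$ depending on $n$. Define
\[
x_v:=\frac{n\,d(v)}{d_T},\qquad L_r(B):=\frac1{|B|}\sum_{v\in B}x_v^r .
\]

\begin{assumption}\label{as:clt}
For some fixed $\beta>0$:
(a) $s(v)\asymp d(v)^{1+\beta}$;
(b) $L_2(N)$ and $L_{3\beta+1}(N)$ are $O(1)$;
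(c) $\max_{u,v}r_{uv}(\vd)=O(1)$;
(d) $\kappa\asymp1$, and the third moment of $F$ is $O(1)$.
\end{assumption}

This follows from Assumptions~1--4 of PBN. In place of (b) they require, among
other things, $L_{4\beta+2}(N)=O(1)$, which implies (b) by Jensen's inequality.

\begin{theorem}[PBN, Theorem 2, with a rate]\label{thm:clt}
Suppose Assumption~\ref{as:clt} holds. Let $u_n\in N$ and $1\le b_n\le n$
satisfy $k_n:=d(u_n)b_n/n\to\infty$. Let $B_n$ be a uniformly random subset of
$N$ of size $b_n$, independent of $\Net_n$. Then
\[
\sup_{z\in\mathbb R}\left|\prob\left(
\frac{S(u_n,B_n)-\mu(u_n,B_n|\vs)}{\sigma(u_n,B_n|\theta)}\le z\right)
-\Phi(z)\right|=O\bigl(k_n^{-1/2}\bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:clt}. As in PBN, it expresses a Lyapunov ratio
through the sample moments $L_r(B_n)$. Averaging the Berry--Esseen bound over
$B_n$ then replaces their uniform integrability and subsequence arguments.

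\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:main} uses three features of the model:
independence within each row of $A$ and of $W$, bounded weights, and expected
degrees and strengths of a common order $\lambda_n\gg\log n$. Blocks enter only
when \eqref{eq:gap} is verified in Theorem~\ref{thm:cons}. The proof also shows
that consistency does not rest on the quality of the Normal approximation, which
matters for calibration under the null. As in PBN, the initial set is
deterministic, so the results do not address initial sets chosen from the same
data.

\appendix

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:cons}}\label{app:main}

If $X$ is a finite sum of independent random variables with values in $[0,L]$,
then $\operatorname{Var}X\le L\,\E X$, and Bernstein's inequality
\citep[Chapter~2]{BLM} gives
\begin{equation}\label{eq:bern}
\prob(|X-\E X|\ge t)\le2\exp\left(-\frac{t^2}{2L(\E X+t/3)}\right),\qquad t>0.
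\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:mainproof}

We drop the subscript $n$ and take $n$ large. By \eqref{eq:wsbm} and
Assumptions~\ref{as:bounded}--\ref{as:weights}, the weights are bounded by a
constant and $\E A_{uv}\asymp\E W_{uv}\asymp\rho$. Hence $\rho=O(1)$ and
$\E D(u)\asymp\bar s(u)\asymp\lambda$.

\medskip
\noindent\emph{Step 1: Row sums concentrate.}
Put $\eps:=(\log n/\lambda)^{1/4}$, so that $\eps\to0$ and
$\eps^2\lambda/\log n\to\infty$. Each of the $3n$ variables $D(u)$, $S(u)$,
$S(u,B)$ is a sum of independent, bounded, non-negative terms and has mean
$O(\lambda)$. By \eqref{eq:bern} and a union bound, for some constant $c>0$,
all of them lie within $\eps\lambda$ of their means with probability at least
$1-6n\exp(-c\eps^2\lambda)\to1$. Fix a network for which this holds. The rest of
the proof is deterministic. Write $\hat\mu_u:=\mu(u,B|\vS)$ and
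$\hat\sigma_u:=\sigma(u,B|\hat\theta)$.

\medskip
\noindent\emph{Step 2: Each statistic is far from its fitted mean.}
We have $S(v)=(1+O(\eps))\bar s(v)$ for every $v$, and sums of positive terms
inherit this relative error. So \eqref{eq:mu} gives
$\hat\mu_u=(1+O(\eps))\mu(u,B|\bar\vs)$, where
$\mu(u,B|\bar\vs)\le\bar s(u)=O(\lambda)$. Therefore
$S(u,B)-\hat\mu_u=\lambda\,\tilde a(u,B)+O(\eps\lambda)$, and by \eqref{eq:gap},
\begin{equation}\label{eq:far}
S(u,B)-\hat\mu_u\ge\tfrac12\Delta\lambda\ \text{ for }u\in C,\qquad
S(u,B)-\hat\mu_u\le-\tfrac12\Delta\lambda\ \text{ for }u\notin C.
\end{equation}

\medskip
\noindent\emph{Step 3: The fitted variance is $O(\lambda)$.}
All degrees and strengths are $\asymp\lambda$, so
$r_{uv}(\vD)\asymp r_{uv}(\vS)\asymp\lambda/n=\rho$. As $\rho=O(1)$, also
$\tilde r_{uv}(\vD)\asymp\rho$, and thus $\hat f_{uv}\asymp1$. By
\eqref{eq:kappa}, $\hat\kappa$ is an average over edges of
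$(W_{uv}/\hat f_{uv}-1)^2$, with weights proportional to $\hat f_{uv}^{\,2}$.
Hence
\begin{equation}\label{eq:kappabound}
\hat\kappa\le\max_{u,v}\bigl(W_{uv}/\hat f_{uv}-1\bigr)^2=O(1).
\end{equation}
Comparing \eqref{eq:sigma} with \eqref{eq:mu}, and using $\hat\mu_u\le S(u)$,
we get
\begin{equation}\label{eq:varbound}
\hat\sigma_u^2\le(1+\hat\kappa)\,\hat\mu_u\max_v\hat f_{uv}=O(\lambda).
\end{equation}

\medskip
\noindent\emph{Step 4: The update returns $C$.}
By Chebyshev's inequality and \eqref{eq:varbound}, the law $Q_{u,B}$ gives mass
at most $4\hat\sigma_u^2/(\Delta\lambda)^2=O(1/\lambda)$ to the points at
distance $\Delta\lambda/2$ or more from $\hat\mu_u$. By \eqref{eq:p} and
\eqref{eq:far}, for large $n$,
\[
p(u,B)=O(1/\lambda)\le q\alpha\ \text{ for }u\in C,\qquad
p(u,B)=1-O(1/\lambda)>\alpha\ \text{ for }u\notin C.
\]
The nodes of $C$ thus occupy the first $|C|$ ranks, and
$p_{(|C|)}\le q\alpha\le\alpha|C|/n$, while $p_{(j)}>\alpha\ge\alpha j/n$ for
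$j>|C|$. So $j^*=|C|$ and $U_\alpha(B,\Net)=C$. \qed

\subsection{Proof of Theorem \ref{thm:cons}}\label{app:consproof}

Put $\mathbf h:=\mH\tpi$. For $u\in C_{i,n}$, summing $\E W_{uv}$ over
$v\in C_{j,n}$, and then over $j$, gives
\[
\E S(u,C_{j,n})=\lambda_n\psi(u)\mH_{ij}\tilde\pi_j,\qquad
\bar s(u)=\lambda_n\psi(u)h_i.
\]
It follows that $\sum_{v\in C_{j,n}}\bar s(v)=n\lambda_n\tilde\pi_jh_j$ and
$\bar s_T=n\lambda_n\tpi^t\mathbf h$. By \eqref{eq:mu},
\[
\tilde a_n(u,C_{j,n})
=\psi(u)\tilde\pi_j\left(\mH_{ij}-\frac{h_ih_j}{\tpi^t\mathbf h}\right)
=\psi(u)\tilde\pi_j\mathcal M_{ij}.
\]
Since $\psi(u)\ge m_-$ and $\tilde\pi_j\ge m_-^2$, Theorem~\ref{thm:main}
applies to $B_n=C_n=C_{j,n}$ with $q=m_-$ and
$\Delta=m_-^3\min_{i,l}|\mathcal M_{il}|$. Each of the $K$ communities is
therefore stable with probability tending to one, and $K$ is fixed. \qed

\section{Proof of Theorem \ref{thm:clt}}\label{app:clt}

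We use the Berry--Esseen inequality \citep[Chapter~3]{CGS}. It states that if
$X_1,\dots,X_b$ are independent with finite third moments, and their sum has
variance $\sigma^2>0$, then the distribution function of the standardized sum is
uniformly within $c_0\sigma^{-3}\sum_i\E|X_i-\E X_i|^3$ of $\Phi$. Here $c_0$ is
an absolute constant.

Drop the subscript $n$, and put $a_v:=\tilde r_{uv}(\vd)$ and
$f_v:=f_{uv}(\vd,\vs)$. By Assumption~\ref{as:clt}(c),
$a_v\asymp r_{uv}(\vd)=d(u)x_v/n$. By (a), it follows that
$f_v\asymp\gamma x_v^\beta$, where
$\gamma:=s(u)d_T(d_T/n)^\beta/(d(u)s_T)$ does not depend on $v$. Hence
\[
\sum_{v\in B}a_vf_v^m\asymp\gamma^m\,k\,L_{m\beta+1}(B),\qquad m=2,3.
\]
Moreover, $\operatorname{Var}W_{uv}\ge\kappa a_vf_v^2$ and
$\E|W_{uv}-\E W_{uv}|^3\le8\,\E W_{uv}^3=8a_vf_v^3\,\E\xi_{uv}^3$. Let
$\delta(B)\le1$ be the supremum in the theorem, computed conditionally on $B$.
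By (d) and the Berry--Esseen inequality,
\begin{equation}\label{eq:be}
\delta(B)=O(k^{-1/2})\,\frac{L_{3\beta+1}(B)}{L_{2\beta+1}(B)^{3/2}}.
\end{equation}

It remains to average over $B$. Jensen's inequality gives
$L_{2\beta+1}(B)\ge L_1(B)^{2\beta+1}$. The variable $L_1(B)$ is the mean of a
sample drawn without replacement, with expectation $1$ and variance at most
$L_2(N)/b$. By (b) and Chebyshev's inequality, $\prob(L_1(B)<1/2)=O(1/b)$.
Applying \eqref{eq:be} off this event, and using
$\E L_{3\beta+1}(B)=L_{3\beta+1}(N)=O(1)$, we obtain
\[
\E\,\delta(B)=O(k^{-1/2})+O(1/b).
\]
Finally, $d(u)=\sum_vr_{uv}(\vd)=O(n)$ by (c), so $1/b=O(1/k)$. The supremum in
the theorem is at most $\E\,\delta(B)=O(k^{-1/2})$. \qed

\end{document}
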